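# Sharp Thresholds for Learning Markov Graphs at Every Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the exact leading constant, how many samples are needed to learn a Markov graph on $p$ nodes with degree $d$ up to edit distance $s$. The answer covers every distortion from exact recovery to any fixed fraction, below one, of the $pd/2$ edges. It applies to Gaussian models on random regular graphs and to high-temperature Ising models on random degree-bounded graphs, whenever the edge weight tends to zero. This is automatic if $d$ grows. Below the threshold, the error probability of every algorithm tends to 1. Above it, a polynomial-time algorithm succeeds. For Gaussian models with constant edge weight we find the threshold for all $s=p^{1-o(1)}$. These results replace the $\Omega((d-s/p)\log p)$ bound of Das, Netrapalli, Sanghavi and Vishwanath by an exact rate-distortion curve with three branches.

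## 1 Introduction

A Markov network encodes the conditional independences of a random vector in an undirected graph, and graphical model selection asks for that graph given independent samples. An estimate with some wrong edges is often good enough. It is therefore natural to ask how many samples can be saved by tolerating $s$ of them.

Das, Netrapalli, Sanghavi and Vishwanath [1] posed this as a rate-distortion problem. For Ising and Gaussian models of degree $d$, they proved that the error probability tends to 1 unless the number of samples is $\Omega((d-s/p)\log p)$. Their theorems need $s$ to be a small fraction of $pd$. They do not capture the dependence on the edge weight, and they come with no matching algorithm.

In this paper we find the rate-distortion curve itself. The main tool is a strong converse that compares the true model with the one obtained by deleting a small set of edges. This set is chosen after seeing the data, among the edges for which the evidence happens to be weakest.

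### 1.1 Related Work

Lower bounds for exact recovery appear in [2] for Ising models and in [3] for Gaussian models. Gaussian upper bounds appear in [4]. Approximate recovery has been studied for Erdős–Rényi Gaussian models [6] and, most extensively, by Scarlett and Cevher [5] for Ising models. Their bounds are minimax and rest on Fano's inequality. For graphs with $\Theta(pd)$ edges of weight $O(1/d)$, they leave open the gap between $\Omega(d\log p)$ for approximate recovery and $\Omega(d^2\log p)$ for exact recovery.

Sharp answers are known when each candidate edge carries an *independent* observation. Without degree constraints this is variable selection under Hamming loss [7]. Hou and Liu [9] prove all-or-nothing transitions for hidden sparse graphs. The closest work is that of Dai, Cullina and Kiyavash [8], who find the error exponent for a planted bipartite matching with independent Gaussian weights. Our curve for regular graphs formally reduces to theirs at $d=1$, and its large-distortion branch has the form familiar from [7]. The converse in [8] is for independent weights, whereas in a Markov network all edge statistics are computed from the same interacting variables.

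We borrow several ideas. Our converse builds on the change of measure of channel coding [11] and on the device of revealing part of a support [12]. Decomposing the errors of an estimator into alternating trails is standard in planted problems [8], [10]. Switchings go back to McKay [13], and their use for resolvents of regular graphs is due to [14].

### 1.2 Summary of Results

Let $m=pd/2$. Write $\mathcal G_{p,d}$ for the graphs of maximum degree at most $d$, and $\mathcal R_{p,d}$ for the $d$-regular graphs. For $\mathcal C$ equal to either class, define

$$
\Psi_{\mathcal C}(s)=\begin{cases}
\left(\sqrt{\log(m/s)}+\sqrt{\log(p^2/s)}\right)^2, & p\le s\le m,\\[2pt]
\left(\sqrt{\log(m/s)}+\sqrt{\log s}\right)^2, & \sqrt m\le s\le p,\\[2pt]
2\log m, & s\le\sqrt m,\ \mathcal C=\mathcal R_{p,d},\\[2pt]
4\log(m/s), & s\le\sqrt m,\ \mathcal C=\mathcal G_{p,d}.
\end{cases}
$$

We show that the threshold is $2\Psi_{\mathcal C}(s)/\rho^2$, where $\rho\to0$ is the magnitude of the correlation across an edge. For Ising models, $\rho\sim\theta$, the edge weight. For Gaussian models with partial correlation of magnitude $\lambda$,

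$$\rho=\frac{2\lambda}{1+\sqrt{1-4(d-1)\lambda^2}}. \tag{1}$$

Table 1 shows the two ends of the curve. Its first row closes the gap in [5] for $\theta d\le1-\Omega(1)$.

**Table 1: Earlier lower bounds and our thresholds, for $d\to\infty$**

| Model | Distortion | Earlier lower bound | Sharp threshold |
|---|---|---|---|
| Ising, $\theta=c/d$, $c<1$ | $\Theta(pd)$ | $\Omega(d\log p)$ [1], [5] | $2\theta^{-2}\log(p/d)$ |
| Ising, $\theta=c/d$, $c<1$ | none | $\Omega(d^2\log p)$, minimax [2] | $8\theta^{-2}\log(pd)$ |
| Gaussian, $\lambda=\Theta(1/d)$ | $\Theta(pd)$ | $\Omega(d^{3/2}\log p)$ [1] | $2\lambda^{-2}\log(p/d)$ |
| Gaussian, $\lambda=\Theta(1/\sqrt d)$ | $\Theta(pd)$ | $\Omega(d\log p)$ [1] | $2\rho^{-2}\log(p/d)$ |
| Gaussian | none | $\Omega(\lambda^{-2}\log p)$, minimax [3] | $4\rho^{-2}\log(pd)$ |

Section 2 fixes the setting. Section 3 gives the general theorems, which Sections 4 and 5 apply to Ising and Gaussian models. Section 6 discusses consequences and limitations. All proofs are in the appendix.

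## 2 Preliminaries

Graphs are simple, have vertex set $V=\{1,\dots,p\}$, and are identified with their edge sets. We write $A_G$ for the adjacency matrix, $N(i)$ for the neighbours of $i$, and $G[V']$ for an induced subgraph. The edit distance is $\Delta(G,H)=|G\triangle H|$. A vertex is *deficient* if its degree is less than $d$.

Logarithms are natural, and $\Lambda=\log p$. Throughout, $p\to\infty$, $pd$ is even, and

$$3\le d\le p^\alpha,\qquad 1\le s\le(1-\beta)m,$$

for fixed $\alpha<1$ and $\beta>0$. "Whp" means with probability tending to 1. The function $\Psi_{\mathcal C}$ is non-increasing and lies between $(1-\alpha)\Lambda$ and $8\Lambda$.

**Ising Model:** On $\{-1,1\}^p$, let $P_G(x)\propto\exp(\theta\sum_{ij\in G}x_ix_j)$, with $\theta>0$.

**Gaussian Graphical Model:** Let $P_G=N(0,\Sigma)$, where $\Sigma^{-1}=\Theta_G=I+\lambda A_G$ is positive definite and $\lambda>0$.

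### 2.1 Learning Algorithm and Error Criterion

A graph $G$ is drawn uniformly from an ensemble $\mathcal G$ of $M$ graphs. An algorithm knows the ensemble, receives $n$ i.i.d. samples $X^n=(X^{(1)},\dots,X^{(n)})$ from $P_G$, and returns an arbitrary graph $\hat G$. As in [1], the error probability is

$$P_e^{(n)}=P(\Delta(G,\hat G)\ge s).$$

Thus $s=1$ is exact recovery, while for $s>m$ the empty graph always succeeds.

We call $n^*$ a *sharp threshold* if both of the following hold for every fixed $\epsilon>0$.

- If $n\le(1-\epsilon)n^*$, then $P_e^{(n)}\to1$ for every algorithm.
- If $n\ge(1+\epsilon)n^*$, then $P_e^{(n)}\to0$ for an algorithm running in time polynomial in $n$ and $p$.

## 3 Bounds for Arbitrary Ensembles

Our first result makes no assumption on the models. We use the same symbol for a law and its density.

**Theorem 1.** *Let $\mathcal F$ be a family of graphs, and let $Q_F$ be a law for one sample for each $F\in\mathcal F$. Let $L=L(X^n)$ be any set of vertex pairs computed from the data. Let $\mathcal E$ be the event that $|L|\le\ell$ and some set $T\subseteq G\cap L$ of $k$ edges satisfies*

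$$G\setminus T\in\mathcal F,\qquad P_G^n(X^n)\le e^\gamma Q_{G\setminus T}^n(X^n).$$

*Then*

$$P(\mathcal E)\le e^\gamma\left(\frac{e\ell}{k}\right)^k\frac{|\mathcal F|}{M}.$$

The set $T$ may depend on both $G$ and the data. This freedom makes the bound tight for the following ensembles.

Let $\mathcal C\in\{\mathcal G_{p,d},\mathcal R_{p,d}\}$, and let $\mathcal G\subseteq\mathcal C$ with $M\ge|\mathcal C|/2$. Given an efficiently computable statistic $Y_e(x)$ for each vertex pair $e$, put

$$Z_e=\frac1{\sqrt{2n}}\sum_{t=1}^nY_e(X^{(t)}).$$

We say that the ensemble is *weakly coupled with strength $\rho$* if $\rho\to0$ and the following hold, with a constant $C$, uniformly over $G$ in a set $\mathcal G_0$ of $(1-o(1))M$ graphs.

**(W1)** For all pairs $e,f$,

$$\mathbb E_GY_e=\rho(\mathbf 1_{e\in G}+o(1)),\quad \operatorname{Cov}_G(Y_e,Y_f)=\mathbf 1_{e=f}+o(1),\quad \mathbb E_Ge^{|Y_e|/C}\le C.$$

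**(W2)** There are weights $\omega(e,f)\ge0$ on pairs of edges of $G$, with $\sum_f\omega(e,f)\le Cd$, such that for every matching $T\subseteq G$,

$$\log\frac{P_G(x)}{Q_{G\setminus T}(x)}\le\rho\sum_{e\in T}Y_e(x)-\left(\tfrac12-o(1)\right)\rho^2|T|+\rho^2\omega(T).$$

Here $\omega(T)=\sum_{e\ne f\in T}\omega(e,f)$, and the law $Q_F$ depends on $F$ alone.

**(W3)** Let $\varphi(u)=\min\{1,(1-u)_+\}$. For $n\ge\Lambda$, $E'\subseteq G$ and $z\in\mathbb R$,

$$\operatorname{Var}_G\sum_{e\in E'}\varphi(Z_e-z)\le C+C\,\mathbb E_G\sum_iw_i^2,$$

where $w_i$ counts the edges $e\in E'$ at $i$ with $Z_e\le z+2$.

**Theorem 2.** *For a weakly coupled ensemble of strength $\rho$, the number $n^*=2\Psi_{\mathcal C}(s)/\rho^2$ is a sharp threshold. With $\mu=\rho\sqrt{n/2}$, it is attained by*

$$\hat G\in\arg\max_{H\in\mathcal C}\sum_{e\in H}(Z_e-\mu/2). \tag{2}$$

Problem (2) is a maximum-weight simple $b$-matching or $b$-factor problem, so it is solvable in polynomial time [15].

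**Proof strategy for Theorem 2:** For the converse we find polynomially more than $s$ true edges with small $Z_e$. A successful estimate contains most of them, and Theorem 1 rules this out. For achievability we bound the noise along alternating trails. The following lemmas supply the counting, the tail estimates and the typical structure of $G$.

**Lemma 1.** *Fix $V'\subseteq V$. Let $\mathcal F$ consist of graphs $G\setminus T$, where $G\in\mathcal C$, the graph $G[V']$ has at most $h$ edges and maximum degree at most $D$, and $T\subseteq G[V']$ is a matching of size $k$. If $1\le D=o(k)$, then*

$$\frac1k\log\frac{|\mathcal F|}{|\mathcal C|}\le\log\frac hk-\log k+o(\Lambda).$$

**Lemma 2.** *Assume (W1) and $\mu^2=\Theta(\Lambda)$, and put $\xi_e=Z_e-\mu\mathbf 1_{e\in G}$. For fixed $j$, uniformly over $G\in\mathcal G_0$, distinct pairs $e_1,\dots,e_j$ and $0\le y=O(\Lambda)$,*

$$P_G\Big(\sum_{i\le j}\xi_{e_i}^2\ge y\Big)\le e^{-y}p^{o(1)},\qquad P_G(\xi_{e_1}\le-\sqrt y)\ge e^{-y}p^{-o(1)}.$$

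**Lemma 3.** *Whp, a uniform member of $\mathcal C$ has at most $\sqrt m\Lambda$ deficient vertices and at least $m-\sqrt m\Lambda^2$ edges, and any two of its vertices have $O(1)+o(d)$ common neighbours.*

## 4 Thresholds for Ising Models

We use the Ising ensemble of [1], in which $G$ is uniform on $\mathcal G_{p,d}$ and all edges have weight $\theta$. The same proof covers regular graphs.

**Theorem 3.** *Let $G$ be uniform on $\mathcal C\in\{\mathcal G_{p,d},\mathcal R_{p,d}\}$. Suppose that $\theta\to0$ and $\theta d\le1-\kappa$ for a fixed $\kappa>0$. Then*

$$n^*=\frac{2\Psi_{\mathcal C}(s)}{\theta^2}$$

*is a sharp threshold for every $1\le s\le(1-\beta)m$.*

**Proof strategy for Theorem 3:** The theorem follows at once from Theorem 2 and the next lemma, which we prove with classical correlation inequalities.

**Lemma 4.** *These ensembles are weakly coupled with strength $\theta$, for $Y_{ij}=x_ix_j$.*

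## 5 Thresholds for Gaussian Markov Graphs

Fix $\alpha<1/2$, as in [1], and $\kappa\in(0,1/2)$. Suppose that

$$0<2\lambda\sqrt{d-1}\le1-2\kappa,$$

and let $\mathcal G=\{G\in\mathcal R_{p,d}:\Theta_G\succeq\kappa I\}$. Up to scaling, the precision matrices have the form used in [1]. We use simple regular graphs where [1] uses unions of perfect matchings. The choice $\kappa=1/4$ already includes their range $\lambda<1/(4\sqrt d)$.

Whp, all nontrivial eigenvalues of a uniform $d$-regular graph are at most $(2+o(1))\sqrt{d-1}$ in absolute value. This is Friedman's theorem [16] for fixed $d$, and [17, Theorem 1.1] for $1\ll d=o(p)$. Hence $M=(1-o(1))|\mathcal R_{p,d}|$. We use only the consequence $M\ge|\mathcal R_{p,d}|/2$, which for sufficiently small $\lambda\sqrt d$ also follows from the $O(\sqrt d)$ bound of [18].

Define $\rho$ by (1), and put

$$g=\rho/\lambda=1+(d-1)\rho^2\in[1,2),\qquad J=-\tfrac12\log(1-\rho^2).$$

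**Theorem 4.** *Let $G$ be uniform on $\mathcal G$.*

*(a) If $\lambda\to0$, and in particular if $d\to\infty$, then $n^*=\Psi_{\mathcal R_{p,d}}(s)/J$ is a sharp threshold for every $1\le s\le(1-\beta)m$.*

*(b) For all admissible $d$ and $\lambda$, if $mp^{-o(1)}\le s\le(1-\beta)m$, then $n^*=\log(p/d)/J$ is a sharp threshold.*

**Proof strategy for Theorem 4:** When $\lambda\asymp1/\sqrt d$ and $d$ is large, the expansion of $\Sigma$ in walks diverges. We nevertheless need every off-diagonal entry to accuracy $o(\lambda)$. Lemma 5 obtains this by switching, and Lemma 6 then reduces part (a) to Theorem 2. For constant $\lambda$ we apply Theorem 1 directly.

**Lemma 5.** *If $\lambda\to0$, then whp, uniformly in $i\ne j$,*

$$\Sigma_{ii}=g+o(1),\qquad\Sigma_{ij}=-\lambda g^2(\mathbf 1_{ij\in G}+o(1)).$$

**Lemma 6.** *If $\lambda\to0$, the ensemble is weakly coupled with strength $\rho$, for $Y_{ij}=-x_ix_j/g$.*

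## 6 Conclusion & Discussion

**Remarks about Theorems 3 & 4:** The bounds of [1] decrease linearly in $s$, but the true threshold does not. To first order, a distortion of $0.99m$ costs as many samples as a distortion of $m/\log p$. In the range of [1, Theorem 3], their Gaussian bound is at most $\sqrt d\log(p/d)/(8\lambda)$, while $1/J\ge1.69/\lambda^2$. By Theorem 4(b) and monotonicity in $s$, our lower bound is larger by a factor of at least $13/(\lambda\sqrt d)$ throughout that range.

The two graph classes behave differently at small distortion. On regular graphs, the attainable error drops from about $\sqrt m$ to zero as $n$ crosses $4\rho^{-2}\log m$. On $\mathcal G_{p,d}$ a single edge can be missed without violating the degree constraint. The error exponent then falls continuously, and exact recovery takes twice as many samples.

Two regimes are not settled here. For Ising models we assume $\theta\to0$ and $\theta d\le1-\kappa$, whereas the bound of [1] holds for all $\theta<1/\sqrt d$. For Gaussian models with constant $\lambda$ and $s\le p^{1-\Omega(1)}$, we have only the lower bound $\log p/J$.

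## A Proofs

**Proof (Theorem 1).** Take a union bound over $T$, and replace $P_G^n$ by $e^\gamma Q_F^n$ with $F=G\setminus T$. The pair $(F,T)$ determines $G$, so

$$P(\mathcal E)\le\frac{e^\gamma}M\sum_{F\in\mathcal F}\mathbb E_{Q_F^n}\left[\mathbf 1_{|L|\le\ell}\binom{|L|}k\right]\le e^\gamma\left(\frac{e\ell}k\right)^k\frac{|\mathcal F|}M.\qquad\square$$

**Proof (Lemma 1).** Given $F=G\setminus T$, we rematch the $2k$ endpoints of $T$ while avoiding the edges of $F$. If $2j$ endpoints remain and $j\ge D+2$, the lowest one has at least $2j-1-D\ge j$ available partners. When $2D+2$ remain, each has at least $D+1$ available partners, and Dirac's theorem completes the matching.

This gives at least $k!/(D+1)!$ graphs $H\in\mathcal C$ with $|H[V']|\le h$. Each such $H$ arises from at most $(eh/k)^k$ graphs $F$. Therefore $|\mathcal F|\le|\mathcal C|(eh/k)^k(D+1)!/k!$, which gives the claim. $\square$

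**Proof (Lemma 2).** Let $\xi=(\xi_{e_1},\dots,\xi_{e_j})$. Since $\rho\to0$, we have $\Lambda/n\to0$. For fixed $u\in\mathbb R^j$, a Taylor expansion of the one-sample log moment generating function and (W1) give

$$\log\mathbb E_Ge^{\sqrt\Lambda\langle u,\xi\rangle}=o(\rho\sqrt{n\Lambda})+\frac\Lambda4(|u|^2+o(1))+O(\Lambda^{3/2}n^{-1/2})=\Lambda\left(\frac{|u|^2}4+o(1)\right).$$

By the Gärtner–Ellis theorem [23], $\xi/\sqrt\Lambda$ satisfies a large deviation principle with speed $\Lambda$ and rate $|\cdot|^2$. This holds along every sequence of graphs and pairs. Passing to subsequences on which $y/\Lambda$ converges gives both bounds uniformly. $\square$

**Proof (Lemma 3).** The first two claims concern only $\mathcal G_{p,d}$. A graph with $v$ deficient vertices has at least $v(v-d)/2$ pairs that can be added as an edge. By double counting, the expected number of such pairs is $\mathbb E|G|\le m$. Hence $\mathbb Ev\le d+\sqrt{2m}$, and whp $v\le v_0:=\sqrt m\Lambda$.

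Fix a vertex $u$ and a large constant $q$. Let $\mathcal A_j$ be the set of graphs with $\deg u\le d-j$ and at most $v_0+q-j$ deficient vertices. For $1\le j\le q$, replace an edge $xy$ by $xu$, where $x\notin N(u)\cup\{u\}$. This maps $\mathcal A_j$ to $\mathcal A_{j-1}$. There are at least $pd/2$ choices forward and at most $d(v_0+q)$ backward, so

$$|\mathcal A_q|\le(2(v_0+q)/p)^q|\mathcal C|\le p^{-2}|\mathcal C|.$$

Thus whp all degrees exceed $d-q$, and $|G|\ge m-qv_0$.

For the last claim, condition on a degree sequence with sum at least $pd/2$. Let $|H|\le2d$ and $uv\notin H$. Among graphs containing $H$, the switch $uv,xy\to ux,vy$ has at least $pd/2-O(d^2)$ choices forward and at most $d^2$ backward. Hence $P(uv\in G\mid H\subseteq G)\le4d/p$. Two given vertices therefore have $j\le d$ common neighbours with probability at most

$$\binom pj(4d/p)^{2j}\le\left(\frac{16ed^2}{pj}\right)^j,$$

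and they cannot have more than $d$. For $j=\lceil q+dp^{-(1-\alpha)/2}\rceil$ with $q$ large, the probability is $o(p^{-2})$. $\square$

In both halves of the next proof we assume that $G\in\mathcal G_0$ and that $G$ satisfies Lemma 3. We write $\Psi=\Psi_{\mathcal C}$ and

$$a(x)=\sqrt{\log(m/x)},\qquad b(x)=\sqrt{\log\min\{x,p^2/x\}}.$$

For $\sqrt m\le x\le m$ we have $a(x)\le b(x)$ and $\sqrt{\Psi(x)}=a(x)+b(x)$. The letter $c$ denotes positive constants depending only on $\epsilon$ and $\alpha$. The constant $\eta>0$ is sufficiently small in terms of these.

**Proof (Theorem 2, converse).** An algorithm can ignore samples, so take $n=\lfloor(1-\epsilon)n^*\rfloor$. Then $\mu^2=(1-\epsilon+o(1))\Psi(s)$.

*Step 1: a random set of vertices.* We distinguish three cases.

- (I) If $s\le mp^{-\eta}$, and either $s\ge\sqrt m$ or $\mathcal C=\mathcal R_{p,d}$, put $K=\max\{sp^\eta,\sqrt m\}$.
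- (II) If $s<\sqrt m$ and $\mathcal C=\mathcal G_{p,d}$, put $K=sp^\eta$.
- (III) If $s>mp^{-\eta}$, put $K=m$.

Let $a=a(K)$ and $b=b(K)$, and set

$$r=\min\{1,p^{1-\eta}/K\},\quad k_0=r^2K,\quad k=\lfloor k_0p^{-\eta/4}\rfloor,\quad\ell=k_0p^{\eta/4},$$

$$h=2r^2m,\qquad D=\lceil2rd+\Lambda^2\rceil.$$

Then $k_0\ge p^\eta$ and $rp\to\infty$. In cases I and III we also have $\log k_0\ge b^2-2\eta\Lambda$ and $D=o(k)$. The latter holds because $k_0/(rd)=\min\{K,p^{1-\eta}\}/d\ge p^\eta$.

Put each vertex in $V'$ with probability $r$, independently of everything else. If an edge set $E'$ has maximum degree at most $d$, then $|E'[V']|$ has variance at most $|E'|(r^2+2dr^3)$. If moreover $|E'|=\Omega(m)$, then whp

$$|E'[V']|=(1+o(1))r^2|E'|. \tag{3}$$

By (3) and a Chernoff bound, whp $G[V']$ has at most $h$ edges and maximum degree at most $D$.

*Step 2: success produces a matching of weak edges.* Put $z=\mu-a$ in cases I and II, and $z=\mu+\eta\sqrt\Lambda$ in case III. Let $W$ be the set of pairs inside $V'$ with $Z_e\le z+2$, and let $L=\hat G\cap W$. Increase $\omega(e,f)$ by 1 whenever $e$ and $f$ share a vertex. This preserves (W2).

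By Lemma 2, and trivially in case III, an edge of $G$ has $Z_e\le z+2$ with probability at most $(K/m)p^{o(1)}$. Two distinct edges both do so with probability at most $(K/m)^2p^{o(1)}$, and they have at least three endpoints. Since $rK\le p^{1-\eta}$,

$$\mathbb E|G\cap W|\le k_0p^{o(1)},\qquad\mathbb E\,\omega(G\cap W)\le mdr^3(K/m)^2p^{o(1)}\le k_0p^{-\eta+o(1)}. \tag{4}$$

So whp $|G\cap W|\le k_0p^{\eta/8}$ and $\omega(G\cap W)\le k_0p^{-\eta/2}$. We claim that, outside an event of probability $o(1)$, success implies

$$|L|\le\ell,\qquad|G\cap L|\ge k_0p^{-\eta/8}. \tag{5}$$

In cases I and II, let $N=\sum_{e\in G[V']}\varphi(Z_e-z)\le|G\cap W|$. By Lemma 2 and (3), whp $\mathbb E[N\mid G,V']\ge k_0p^{-o(1)}$. We have $\sum_iw_i^2\le2|G\cap W|+\omega(G\cap W)$, so (W3) and (4) bound the expected conditional variance of $N$ by $k_0p^{o(1)}$. Hence whp $N$ is within $k_0^{2/3}$ of its conditional mean, and $|G\cap W|\ge k_0p^{-o(1)}$. Given a successful outcome $(G,\hat G)$, the expected number of errors inside $V'$ is at most $r^2s\le k_0p^{-\eta}$. So whp there are at most $k_0p^{-\eta/2}$ of them, and (5) follows.

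In case III, success implies $|\hat G|\le2m$ and $|G\cap\hat G|\ge\beta m/2$. Markov's inequality gives $|\hat G[V']|\le\ell$ whp, and (3) gives $|(G\cap\hat G)[V']|\ge\beta k_0/4$ whp. By Lemma 2, whp only $o(k_0)$ edges of $G[V']$ lie outside $W$. Again (5) follows.

Delete from $G\cap L$ every edge that touches another. This removes at most $\omega(G\cap W)$ edges. What remains contains a matching $T$ of size $k$ with $\omega(T)=o(k)$. Summing (W2) over the samples, and using $\rho\sqrt{2n}=2\mu$, we get

$$\log\frac{P_G^n(X^n)}{Q^n_{G\setminus T}(X^n)}\le\gamma:=k\left(2\mu z-\mu^2+o(\Lambda)\right).$$

*Step 3: counting.* Condition on $V'$, and apply Theorem 1 to the family $\mathcal F$ of Lemma 1, restricted to $G\in\mathcal G_0$. By Step 2 it suffices to show that $P(\mathcal E)\to0$. We have

$$\frac1k\log P(\mathcal E)\le2\mu z-\mu^2+\frac{\eta\Lambda}2+\frac1k\log\frac{|\mathcal F|}M+o(\Lambda). \tag{6}$$

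In cases I and III, Lemma 1 bounds the right side by

$$2\mu z-\mu^2+a^2-b^2+3\eta\Lambda+o(\Lambda).$$

In case I this equals $(\mu-a)^2-b^2+3\eta\Lambda+o(\Lambda)$. Since $a+b\ge\sqrt{\Psi(s)}-2\sqrt{\eta\Lambda}$, we have $\mu-a\le b-c\sqrt\Lambda$. Also $a-\mu\le b-\mu\le b-c\sqrt\Lambda$. Hence $(\mu-a)^2-b^2\le-c^2\Lambda$.

In case III, $a=0$ and $\sqrt{\Psi(s)}\le b+2\sqrt{\eta\Lambda}$. The bound is then $\mu^2-b^2+O(\eta\Lambda)\le-c\Lambda$.

In case II, $\mathcal F\subseteq\mathcal C$, so $|\mathcal F|\le2M$. The right side of (6) is at most $\mu(\mu-2a)+\eta\Lambda$. This is at most $-c\Lambda$, because $2a\ge\sqrt{\Psi(s)}-2\sqrt{\eta\Lambda}$.

In every case $P(\mathcal E)\to0$, and so $P_e^{(n)}\to1$. $\square$

**Proof (Theorem 2, achievability).** Apply (2) to $n=\lceil(1+\epsilon)n^*\rceil$ of the samples, so that $\mu^2=(1+\epsilon+o(1))\Psi(s)$. For a nonempty set $S$ of pairs, let $\langle S\rangle=|S|^{-1}\sum_{e\in S}\xi_e^2$.

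*Step 1: noise on arbitrary sets.* By Lemma 2, whp all pairs have $\xi_e^2\le3\Lambda$. Integrating the tail bound gives $\mathbb E[e^{\xi_e^2}\mathbf 1\{\xi_e^2\le3\Lambda\}]\le p^{o(1)}$. So whp $\sum_{e\in G}e^{\xi_e^2}\le mp^\eta$ and $\sum_ee^{\xi_e^2}\le p^{2+\eta}$. By Jensen's inequality,

$$\langle S\rangle\le\log\frac m{|S|}+\eta\Lambda\ \text{ for all }S\subseteq G,\qquad\langle S\rangle\le\log\frac{p^2}{|S|}+\eta\Lambda\ \text{ for all }S. \tag{7}$$

*Step 2: noise on trails.* A *trail* is a walk through distinct pairs that alternates between edges and non-edges of $G$. It is either *closed*, meaning that it alternates cyclically, or *open*. We allow an open trail to end with a non-edge only at a deficient vertex of $G$.

A closed trail of length $j$ is determined by its sequence of oriented $G$-edges, so there are at most $(2m)^{j/2}$ of them. An open trail with $i\in\{0,1,2\}$ non-edge ends has $(j+1-i)/2$ edges of $G$, and each such end has at most $\sqrt m\Lambda$ choices. For fixed $j$ there are therefore at most $m^{(j+1)/2}p^{o(1)}$ open trails.

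Let $y_0=\frac12\log m+\eta\Lambda$ and $y_0\le y=O(\Lambda)$. We claim that, for a constant $R$, whp:

(∗) *Every trail $S$ with $\langle S\rangle\ge y$ is open and has length at most $R$. There are at most $me^{-y}p^{\eta/2}$ such trails.*

For fixed $j$, Lemma 2 bounds the expected number of such closed trails by $p^{-j\eta+o(1)}$. For open trails the bound is $m^{(j+1)/2}e^{-jy}p^{o(1)}\le me^{-y}p^{o(1)}$. Markov's inequality thus handles all bounded lengths.

For long trails, fix an odd $j_0>12/\eta$. At most $(2m)^{(j_0+1)/2}$ trails of length $j_0$ begin and end with $G$-edges. The probability that one of them has mean square at least $y_0-\eta\Lambda/2$ is at most $\sqrt m\,p^{-j_0\eta/2+o(1)}\to0$. A trail $S$ of length $j$ splits into such segments and at most $j/j_0+j_0+2$ other pairs. So for $j>R:=12(j_0+2)/\eta$,

$$\langle S\rangle\le y_0-\frac{\eta\Lambda}2+3\Lambda\left(\frac1{j_0}+\frac{j_0+2}j\right)<y_0.$$

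This proves (∗).

*Step 3: optimality.* Let $T=G\setminus\hat G$ and $U=\hat G\setminus G$. At each vertex, pair as many $T$-edges with $U$-edges as possible. Following the pairings decomposes $T\cup U$ into trails. Indeed, an unpaired $U$-edge at $i$ forces $\deg_Gi<\deg_{\hat G}i\le d$. If $\mathcal C=\mathcal R_{p,d}$, all these trails are closed.

Undoing one trail $S$ in $\hat G$ leaves every degree between its values in $G$ and $\hat G$. The result is still in $\mathcal C$, so (2) implies

$$\sum_{e\in S}|\xi_e|\ge|S|\mu/2. \tag{8}$$

*Step 4: the case $s\le\sqrt m\Lambda^3$.* Here $\Psi(s)\ge(2-o(1))\log m$, so $y:=\mu^2/4\ge y_0$. By (8), every trail in the decomposition has $\langle S\rangle\ge y$. For $\mathcal R_{p,d}$, (∗) gives $\hat G=G$. For $\mathcal G_{p,d}$ we have $\Psi(s)\ge4\log(m/s)$, hence $y\ge\log(m/s)+\eta\Lambda$. Then (∗) gives $\Delta(G,\hat G)\le Rsp^{-\eta/2}<s$.

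*Step 5: the case $s>\sqrt m\Lambda^3$.* Suppose that $\Delta=|T|+|U|\ge s$. Put $a=a(s)$, $b=b(s)$ and $\tau=|T|/\Delta$. Since $|U|-|T|\le\sqrt m\Lambda^2$, we have $\tau\ge\frac12-o(1)$. Let $x_T$ and $x_U$ be the averages of $|\xi_e|$ over $T$ and $U$, with $x_U=0$ if $U$ is empty. By (8) and (7),

$$\mu/2\le\tau x_T+(1-\tau)x_U,\qquad x_T\le a+\sqrt{2\eta\Lambda}. \tag{9}$$

If $s\ge p$, then (7) and $t\sqrt{\log(1/t)}\le1$ give

$$(1-\tau)x_U\le(1-\tau)b+\sqrt{\eta\Lambda}+1.$$

Since $a\le b$, it follows that $\mu\le a+b+O(\sqrt{\eta\Lambda})$.

If $s<p$, then $a^2+b^2=\log m$ and $b^2\ge\Lambda/2$. By (∗) with $y=y_0$, the trails with mean square at least $y_0$ contain only $o(s)$ pairs. Therefore

$$\tau x_T^2+(1-\tau)x_U^2\le\langle T\cup U\rangle\le\frac{a^2+b^2}2+2\eta\Lambda.$$

Let $f(x)=x-x^2/(2b)$. For $x\ge0$ we have $f(x)\le f(b)$ and $f(x)\le f(a)+(x-a)_+$. Substituting $x=f(x)+x^2/(2b)$ in (9) gives

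$$\frac\mu2\le\frac{f(a)+f(b)}2+\frac{a^2+b^2}{4b}+O(\sqrt{\eta\Lambda})=\frac{a+b}2+O(\sqrt{\eta\Lambda}).$$

For small $\eta$, both cases contradict $\mu\ge\sqrt{1+\epsilon}\,(a+b)$. $\square$

**Proof (Lemma 4).** Let $\mathcal G_0$ be the graphs satisfying Lemma 3. The maximum number $\nu$ of common neighbours then satisfies $\theta\nu\to0$. We use three facts about zero-field ferromagnets.

- All moments are nonnegative and increase when edges are added (the GKS inequalities [19]).
- $\mathbb Ex_ix_j\le\sum_\pi(\tanh\theta)^{|\pi|}$, where the sum is over self-avoiding paths from $i$ to $j$ [20].
- A four-point moment is at most the sum, over the three pairings, of the products of two-point moments [21].

There are at most $\nu d^{l-2}$ self-avoiding paths of length $l\ge2$ from $i$ to $j$. Hence

$$\mathbf 1_{ij\in G}\tanh\theta\le\mathbb E_Gx_ix_j\le\theta\mathbf 1_{ij\in G}+\nu\theta^2/\kappa.$$

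Moments of four distinct spins are then $O(\theta^2)$. This proves (W1).

For (W2), take $Q_F=P_F$ and $\omega=0$. With $F=G\setminus T$, the ratio of the partition functions of $G$ and $F$ is

$$\mathbb E_F\prod_{ij\in T}(\cosh\theta+x_ix_j\sinh\theta)\ge(\cosh\theta)^{|T|},$$

by GKS. Since $\log\cosh\theta=(\frac12-o(1))\theta^2$, (W2) follows.

The $n$ samples form one Ising model on $n$ disjoint copies of $G$. Since $d\tanh\theta\le1-\kappa$, its Glauber dynamics has spectral gap at least $\kappa/(np)$ [22, Theorem 15.1]. Consequently every function $f$ satisfies

$$\operatorname{Var}f\le\frac1{4\kappa}\sum_{t,i}\mathbb E(f-f^{t,i})^2,$$

where $f^{t,i}$ is its value after $X_i^{(t)}$ is flipped. A flip changes each $Z_{ij}$ by $\sqrt{2/n}\le1$. It therefore changes the sum in (W3) by at most $w_i\sqrt{2/n}$. Summing over $t$ and $i$ proves (W3). $\square$

**Proof (Lemma 5).** Fix $i\ne j$. Let $\Gamma$ be the inverse of $\Theta_G$ with row and column $i$ deleted, and let $u$ be its column indexed by $j$. Then $\|\Gamma\|,\|u\|_2\le1/\kappa$ and $1\le\Sigma_{ii}\le1/\kappa$. Block inversion gives

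$$\Sigma_{ij}=-\lambda\Sigma_{ii}\sum_{k\in N(i)}u_k,\qquad u_k=\Sigma_{kj}-\frac{\Sigma_{ki}\Sigma_{ij}}{\Sigma_{ii}}. \tag{10}$$

*Step 1: few neighbours carry large entries.* Put $c=(1/2-\alpha)/2$, $q=\lceil3/c\rceil$ and $t_0=p^{-1/2+c}$. For $t\in\{t_0,2t_0,4t_0,\dots\}$ with $t\le1/\kappa$, let $N_t$ count the $k\in N(i)$ with $t\le|u_k|<2t$. We claim that whp, for all $i,j,t$,

$$N_t\le q+\frac{p^cd}{pt^2}. \tag{11}$$

Suppose that $G\in\mathcal G$ violates (11) for given $i,j,t$. Choose distinct neighbours $k_1,\dots,k_q$ counted by $N_t$. Then choose vertex-disjoint oriented edges $(v_l,w_l)$, $l\le q$, which avoid $i$, the $k_l$, all their neighbours, and all vertices where $|u|>t$. Only $O(d+t^{-2})=o(p)$ vertices are excluded. So the total number of choices is at least

$$\left(\frac{p^cd}{pt^2}\right)^q\left(\frac{pd}2\right)^q.$$

For each $l$, replace $ik_l,v_lw_l$ by $iv_l,k_lw_l$. This produces a graph $G'\in\mathcal R_{p,d}$. The minor of $\Theta$ changes by $\lambda E$, where $\|E\|\le2$ and $E$ is supported on $S\times S$, with $S=\{k_l,v_l,w_l:l\le q\}$. The new minor is thus at least $\kappa I/2$. The corresponding column $u'$ satisfies $\|u'\|_2\le2/\kappa$ and $u=u'+\lambda\Gamma Eu'$. Restricting to $S$ gives

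$$\|u_S-u'_S\|_2=O(\lambda)\|u_S\|_2=o(t).$$

In particular, $|u'_{k_l}|\ge t/2$ for every $l$.

Given $G'$, there are therefore $O(t^{-2})$ choices for each $k_l$. There are at most $d$ choices for each $v_l$ and each $w_l$. By double counting, at most $O(p^{-cq})|\mathcal R_{p,d}|$ graphs violate (11) for these $i,j,t$. A union bound proves the claim.

*Step 2: off-diagonal entries.* Let $u^*=\max_{k\in N(i)\setminus\{j\}}|u_k|$. Summing (11) over the scales $t\le u^*$ gives

$$\sum_{k\in N(i)\setminus\{j\}}|u_k|\le dt_0+4qu^*+\frac{4d}{\sqrt p}=4qu^*+o(1). \tag{12}$$

Since $u^*$ and $|u_j|$ are at most $1/\kappa$, (10) first shows that all off-diagonal entries of $\Sigma$ are $O(\lambda)$. The second identity in (10) then gives $u^*=O(\lambda)$ and $u_j=\Sigma_{jj}+o(1)$. Using (12) once more,

$$\Sigma_{ij}=-\lambda\Sigma_{ii}\left(\mathbf 1_{ij\in G}\Sigma_{jj}+o(1)\right). \tag{13}$$

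*Step 3: diagonal entries.* From $(\Theta_G\Sigma)_{ii}=1$ and (13),

$$\Sigma_{ii}=1+\lambda^2\Sigma_{ii}\sum_{k\in N(i)}\Sigma_{kk}+o(1).$$

Put $x=\lambda^2(d-1)$, so that $g=1+xg^2$ and $2xg\le1-2\kappa$. Then $\zeta=\max_i|\Sigma_{ii}-g|$ satisfies

$$\zeta\le(1-2\kappa)\zeta+\zeta^2/4+o(1).$$

Thus $\zeta\le4\kappa$ implies $\zeta=o(1)$.

Apply this at each of the weights $l\lambda/H$, $l=1,\dots,H$, where $H$ is a large constant. All the corresponding precision matrices are at least $\kappa I$. The identity $\Sigma(\lambda')-\Sigma(\lambda'')=(\lambda''-\lambda')\Sigma(\lambda')\Sigma(\lambda'')A_G$ shows that a diagonal entry moves by at most $\lambda\sqrt d/(\kappa^2H)=O(1/H)$ in each step. The value $g$ also moves by $O(1/H)$. Since $\zeta=0$ at weight zero, induction on $l$ gives $\zeta=o(1)$ at weight $\lambda$. Together with (13), this proves the lemma. $\square$

**Proof (Lemma 6).** Let $\mathcal G_0$ be the graphs satisfying Lemma 5. Property (W1) follows from that lemma and the identity $\operatorname{Cov}(x_ix_j,x_kx_l)=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}$. The exponential moment is bounded because $\Sigma_{ii}\le1/\kappa$.

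For (W2), let $T$ be a matching of size $k$. Since $\|\lambda A_T\|=\lambda\to0$, the matrix $\Theta_{G\setminus T}$ is positive definite, and we take $Q_F=P_F$. The matrix $B=\lambda\Sigma^{1/2}A_T\Sigma^{1/2}$ has rank $2k$ and norm $O(\lambda)$. Hence

$$\log\frac{P_G}{P_{G\setminus T}}=\rho\sum_{e\in T}Y_e-\frac12\log\det(I-B)=\rho\sum_{e\in T}Y_e+\frac12\operatorname{tr}B+\frac14\operatorname{tr}B^2+O(k\lambda^3).$$

By Lemma 5, $\frac12\operatorname{tr}B=-(1+o(1))k\rho^2$. Write $\bar u$ for the partner of an endpoint $u$ of $T$. Then

$$\operatorname{tr}B^2=\lambda^2\sum_{u,v}\Sigma_{uv}\Sigma_{\bar u\bar v}\le(2+o(1))k\rho^2+\lambda^2\omega(T),\qquad\omega(e,f):=\sum_{u\in e,\,v\in f}\Sigma_{uv}^2.$$

Here the terms with $u,v$ in one edge give the first summand, and the others are bounded using $2|xy|\le x^2+y^2$. Finally, $\sum_{f\in G}\omega(e,f)\le2d/\kappa^2$. This proves (W2).

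For (W3), let $\mathbf x_j\in\mathbb R^n$ collect the samples at vertex $j$, and put $\chi=\max_j\|\mathbf x_j\|^2/n$. The gradient in $\mathbf x_i$ of the sum in (W3) has squared norm at most $\chi w_i^2$. The Gaussian Poincaré inequality therefore bounds the variance by $\kappa^{-1}\mathbb E[\chi\sum_iw_i^2]$. For $n\ge\Lambda$ and large $C$, the chi-square tail bound gives $\mathbb E[\chi\mathbf 1_{\chi>C}]\le p^{-3}$. Since $\sum_iw_i^2\le p^3$, (W3) follows. $\square$

**Proof (Theorem 4).** If $\lambda\to0$, then $J\sim\rho^2/2$, and (a) follows from Lemma 6 and Theorem 2. This also gives (b) when $\lambda\to0$, since $\Psi(s)\sim\log(p/d)$ for $s=mp^{-o(1)}$. By passing to subsequences, it remains to prove (b) when $d$ is fixed and $\lambda$ has a positive limit.

*Step 1: comparison with the tree.* Let $\sigma^2=g/(1-\rho^2)$. On the infinite $d$-regular tree, $I+\lambda A$ has spectrum in $[2\kappa,2]$. Its inverse has entries $\sigma^2(-\rho)^{\operatorname{dist}(i,j)}$. Indeed, this kernel solves the defining equations, and its rows are square summable because $(d-1)\rho^2<1$. The covariance of an edge of the tree is thus

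$$S=\sigma^2\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad\text{and}\qquad K_0:=S^{-1}-\sigma^{-2}I=\lambda\begin{pmatrix}\rho&1\\1&\rho\end{pmatrix}.$$

Note that $\operatorname{tr}(K_0S)=0$.

Fix a small $\delta>0$. Choose a polynomial $\pi$, of some degree $R$, that approximates $1/x$ within $\delta/2$ on $[\kappa,2+\lambda d]$. Call a vertex *good* if its ball of radius $R$ induces a tree. The number of cycles of each fixed length is bounded in probability [24], so whp only $O(\Lambda)$ vertices are not good. For good $i$, the entry $\pi(\Theta_G)_{ij}$ equals its value on the tree at the same distance, and it vanishes beyond distance $R$. Hence

$$\left|\Sigma_{ij}-\sigma^2(-\rho)^{\operatorname{dist}(i,j)}\right|\le\delta\quad\text{for good }i\text{ and all }j. \tag{14}$$

Call a pair *accepted* if its empirical $2\times2$ second moment matrix is entrywise within $2\delta$ of $S$. When $n=\Theta(\Lambda)$, Bernstein's inequality and (14) give two bounds, for some $c'=c'(\delta)>0$. An edge with good endpoints is rejected with probability at most $p^{-c'}$. A non-edge with a good endpoint is accepted with probability at most $p^{-c'}$, since its covariance is at least $-\sigma^2\rho^3-\delta\ge-\sigma^2\rho+3\delta$.

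*Step 2: achievability.* Take $n=\lceil(1+\epsilon)n^*\rceil$ and output the accepted pairs. Two good vertices at distance greater than $R$ have covariance matrix $\sigma^2I+O(\delta)$. If they are accepted, the likelihood ratio of $N(0,S)^n$ to their true law is $e^{n(J+O(\delta))}$. So this happens with probability at most $e^{-n(J-O(\delta))}$. For small $\delta$, the expected edit distance is at most

$$O(\Lambda^2)+O(p^{1-c'}\Lambda)+p^2e^{-n(J-O(\delta))}=p^{1-\Omega(1)}=o(s).$$

Markov's inequality gives $P_e^{(n)}\to0$.

*Step 3: converse.* Take $n=\lfloor(1-\epsilon)n^*\rfloor$. Whp all but $o(p)$ edges of $G$ are accepted and have good endpoints. Success implies $|\hat G|\le2m$ and $|G\cap\hat G|\ge\beta m$. We can then greedily choose $k=\lfloor c''p\rfloor$ such edges in $G\cap\hat G$ at mutual distance greater than $R$, where $c''>0$ depends on $\beta,d,R$. Call this matching $T$, and let $U$ be its vertex set.

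The matrix $\pi(\Theta_G)_{UU}$ is block diagonal, with the same blocks as on the tree. Hence $\|\Sigma_{UU}-S^{\oplus k}\|\le\delta$ in operator norm.

Let $K_T$ have one block $K_0$ on each edge of $T$ and be zero elsewhere. With $F=G\setminus T$,

$$\Theta_G-K_T=I+\lambda A_F-\lambda\rho\operatorname{diag}(\mathbf 1_{\deg_Fi<d}),$$

which depends on $F$ alone. Its block outside $U$ is positive definite. Its Schur complement on $U$ is $\Sigma_{UU}^{-1}-K_0^{\oplus k}=\sigma^{-2}I+O(\delta)$ in operator norm. So the matrix is positive definite, and

$$\frac{\det(\Theta_G-K_T)}{\det\Theta_G}=\det\left(\Sigma_{UU}^{-1}-K_0^{\oplus k}\right)\det\Sigma_{UU}=(1-\rho^2+O(\delta))^k.$$

Let $Q_F$ be the centred Gaussian law with this precision matrix. The edges of $T$ are accepted and $\operatorname{tr}(K_0S)=0$, so

$$\log\frac{P_G^n(X^n)}{Q_F^n(X^n)}\le nk(J+O(\delta)).$$

Apply Theorem 1 with $L=\hat G$ and $\ell=2m$, and Lemma 1 with $V'=V$, $h=m$ and $D=d$. The success probability is at most

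$$o(1)+\exp\big(k\,[\,n(J+O(\delta))-(1-o(1))\Lambda\,]\big).$$

This tends to zero once $\delta$ is small in terms of $\epsilon$. $\square$
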